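\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\FL}{\mathcal{F}^{1,1}_L}
\newcommand{\Smu}{\mathcal{S}^{1,1}_{\mu,L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\allowdisplaybreaks

\title{Global convergence of the incremental Heavy-ball method\\ under Markovian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Heavy-ball method that keeps one momentum vector for each term of a finite sum and updates only the term visited by an ergodic Markov chain. The terms are convex, have $L$-Lipschitz gradients, and are weighted by the stationary distribution. We prove that the expected error of the last iterate is $\mathcal{O}(1/k)$ for step-sizes up to a constant times $1/(L\tau)$, where $\tau$ is the separation mixing time, however old the stored gradients are. This order cannot be improved in the worst case over chains. If the sum is strongly convex with condition number $\kappa$, the case of zero momentum, which is the stochastic average gradient method, needs $\mathcal{O}((\thit+\tau\kappa)\log(1/\varepsilon))$ steps, where $\thit$ is the maximal hitting time. An accelerated variant is optimal up to logarithmic factors among gradient-span methods, again in the worst case over chains, when $\kappa\ge\thit/\tau$.
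\end{abstract}

\section{Introduction}

Many first-order methods reuse old gradients. Polyak's Heavy-ball method~\cite{Pol} moves along an exponentially weighted average of all past gradients. Incremental aggregated methods~\cite{BHG} minimize a sum of $n$ functions by storing one gradient per function and renewing one of them at a time. In both cases the search direction is out of date, and one would like to know how much the step-size must be reduced to pay for this.

The usual answer is that the step-size should be inversely proportional to the delay~\cite{GOP,FJ}. The analysis of the Heavy-ball method by Ghadimi, Feyzmahdavian and Johansson~\cite{GFJ} contains an exception. They proved an $\mathcal{O}(1/k)$ rate for the Ces\`aro averages on smooth convex functions whenever the step-size $\alpha$ and the momentum $\beta$ satisfy $\alpha<2(1-\beta)/L$. For the effective step-size $\eta=\alpha/(1-\beta)$, this is the range $\eta<2/L$ of gradient descent, although the mean age $\beta/(1-\beta)$ of the gradients can be arbitrarily large. Much of the later work on the method concerns the limits of its acceleration~\cite{GTD,MZ}. Our subject is its insensitivity to delay.

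A second exception is the stochastic average gradient method (SAG) of Schmidt, Le Roux and Bach~\cite{SLB}, who also noted its resemblance to momentum. With independent uniform sampling, the stored gradients have age about $n$, and yet the step-size $1/(16L)$ is admissible. Morin and Giselsson~\cite{MG} extended the range to $\eta<1/(2L)$.

Independent sampling is not available when the functions belong to the nodes of a network and the iterate is passed between neighbours. The indices then form a Markov chain~\cite{JRJ}. Methods without gradient memory have guarantees in terms of the mixing time of the chain, but in general they converge sublinearly~\cite{DAJJ}. Linear rates are known for dual and ADMM-type methods~\cite{Walk,Hen}. SAG under Markovian sampling was analyzed by Even~\cite{Even} and, recently, by Zhu, Heath and Mitra~\cite{ZHM}. Both treat the age of the stored gradients as a delay. Their step-sizes are therefore limited by the hitting or cover time, which is at least of order $n$ for every chain. On a problem with condition number $\kappa$, such step-sizes lead to bounds of order $\thit\kappa\log(1/\varepsilon)$ at best, so the factor $n$ that SAG gains over gradient descent is lost.

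We show that the exception found in~\cite{GFJ} persists for every finite ergodic Markov chain, reversible or not. We consider a method that contains both the Heavy-ball method and SAG, applied to convex components with $L$-Lipschitz gradients. It converges for all $\eta\le 1/(600L\tau)$, where $\tau$ is the separation mixing time. The number of components, the hitting time and the momentum play no further role in this condition. For SAG on strongly convex problems, the product $\thit\kappa$ is thereby replaced by the sum $\thit+\tau\kappa$. On a regular expander graph, this is $n+\kappa\log n$ instead of $n\kappa$. We also prove that the order $1/(L\tau)$ is sharp in the worst case over chains, and we obtain an accelerated bound with a nearly matching worst-case lower bound.

Section~\ref{sec:back} describes the method. Section~\ref{sec:FL} treats convex objectives. Section~\ref{sec:Smu} treats strongly convex objectives and contains the lower bounds. Section~\ref{sec:conc} concludes.

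\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $f^*$ is the convex conjugate of $f$. The optimal value is $f^\star$. We write $\E_k$ for expectation given the states $i_0,\dots,i_k$ of the chain. If $a_i(\cdot)$ is a function of the state, then $a_i^k$ stands for $a_i(i_k)$. Empty products equal one.

\section{Background}\label{sec:back}

Let $\{i_k\}$ be an irreducible aperiodic Markov chain on $\{1,\dots,n\}$ with transition matrix $P$ and stationary distribution $\pi$. We consider the problem
\begin{equation}\label{eq:problem}
\underset{x\in\mathbb{R}^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^n\pi_if_i(x),
\end{equation}
and assume that it has a solution $x^\star$.

\begin{definition}
The class $\FL$ consists of the differentiable convex functions with $L$-Lipschitz gradient. The class $\Smu$ consists of those that are also $\mu$-strongly convex, with $\mu>0$. We write $\kappa=L/\mu$.
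\end{definition}

Throughout, $\tau$ is a positive integer such that
\begin{equation}\label{eq:mix}
P^\tau(v,i)\ge\pi_i/2\qquad\text{for all states }v,i.
\end{equation}
The smallest such integer is the \emph{separation mixing time}. In terms of the total variation mixing time $\tmix$, it is at most $4\tmix$ for reversible chains, and at most $\tmix\lceil\log_2(2/\pi_{\min})\rceil$ in general~\cite[Chapters 4 and 6]{LP}.

Let $H(v,i)$ be the expected time to reach $i$ from $v$, with $H(i,i)=0$. Put $H(\pi,i)=\sum_v\pi_vH(v,i)$ and $\thit=\max_{v,i}H(v,i)$. We use three classical facts~\cite[Chapters 1, 10 and 11]{LP}. The mean return time to $i$ is $1/\pi_i$ (Kac's formula). The sum $\sum_i\pi_iH(v,i)$ does not depend on $v$ (the random target lemma). The expected time to visit all states is at most $\thit(1+\ln n)$ (Matthews' bound).

Given $\eta>0$ and $\beta\in[0,1)$, let $b_i(v)=\beta$ if $v=i$, and $b_i(v)=1$ otherwise. The \emph{incremental Heavy-ball method} is
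\begin{equation}\label{eq:method}
\begin{aligned}
x_{k+1}&=x_k-\eta m_k,\qquad m_k=\sum_i\pi_iy_i^k,\\
y_i^{k+1}&=b_i^{k+1}y_i^k+(1-b_i^{k+1})\nabla f_i(x_{k+1}).
\end{aligned}
\end{equation}
Each iteration evaluates one component gradient. In a network, node $i$ stores $y_i^k$, and only $x_k$ and $m_k$ travel. For $\beta=0$, the method is SAG. For $n=1$, it is the Heavy-ball method
\[
x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad \alpha=\eta(1-\beta).
\]
An unweighted sum takes the form~\eqref{eq:problem} if its $i$th term is called $\pi_if_i$. By storing $\pi_iy_i^k$, one can then run~\eqref{eq:method} without using $\pi$.

We measure the staleness of a stored vector by the Fenchel gap
\[
D_i(x,y)=f_i(x)+f_i^*(y)-\langle x,y\rangle .
\]
If $f_i\in\FL$, then $D_i(x,\cdot)$ is $1/L$-strongly convex, and its minimum value $0$ is attained at $\nabla f_i(x)$. Hence, for $e=\nabla f_i(x)-y$ and $b\in[0,1]$,
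\begin{equation}\label{eq:gap}
D_i(x,y)\ge\frac{\|e\|^2}{2L},\qquad
D_i\bigl(x,by+(1-b)\nabla f_i(x)\bigr)\le bD_i(x,y)-\frac{b(1-b)}{2L}\|e\|^2 .
\end{equation}
The initial data $(x_0,y^0,i_0)$ are deterministic, and we always assume that $f_i^*(y_i^0)<\infty$ for all $i$. This holds if $y_i^0$ is any gradient of $f_i$, or if $y_i^0=0$ and $f_i$ is bounded below.

\section{Global analysis of the incremental Heavy-ball method for the class $\FL$}\label{sec:FL}

Define the time scales
\begin{equation}\label{eq:Theta}
\Theta_i=H(\pi,i)+\frac{\beta}{(1-\beta)\pi_i}+4\tau,\qquad p_i=\frac1{\Theta_i},\qquad \Theta=\max_i\Theta_i .
\end{equation}
With $G_i^k=D_i(x_k,y_i^k)$ and $\Delta_k=f(x_k)-f^\star$, let
\[
\En_k=\frac\eta2\|m_k\|^2+\sum_i\pi_ip_iG_i^k,\qquad \Phi_k=\Delta_k+\Theta\En_k .
\]
Our main result is the following.

\begin{theorem}\label{thm:FL}
Assume that $f_i\in\FL$ for all $i$, that~\eqref{eq:mix} holds, and that
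\begin{equation}\label{eq:step}
\beta\in[0,1),\qquad 0<\eta\le\frac1{600L\tau}.
\end{equation}
Then the iterates of~\eqref{eq:method} converge almost surely to a minimizer of $f$, and for all $T\ge0$,
\begin{equation}\label{eq:rate}
\E f(x_T)-f^\star\le\E\Phi_T\le14\min\left\{\Phi_0,\ \frac1{T+1}\left(\frac{\|x_0-x^\star\|^2}{2\eta}+44\,\Theta\Phi_0\right)\right\}.
\end{equation}
\end{theorem}

The quantity $\En_k$ is the energy of a ball attached to $n$ springs, one for each stored vector. If the $i$th spring were released at the constant rate $p_i$, the first-order changes of the kinetic and the potential part would cancel. Under Markovian sampling they do not, and we restore the cancellation with a correction built from hitting times. Corrections of this kind are standard in stochastic approximation~\cite{BMP}, and Bregman-type terms for stored gradients appear in~\cite{SAGA,LZ}. The main point here is that the error caused by the correction is controlled by $\tau$ rather than by $\Theta$.

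\subsection{Two lemmas on the sampling process}

Let
\[
h_i(v)=H(v,i)+\frac{\beta}{(1-\beta)\pi_i},\qquad \tilde h_i(v)=1+\sum_{v'}P(v,v')h_i(v').
\]
These are the expected remaining lifetimes of the $i$th stored vector before and after the update at state $v$. For $n=1$, $h_1=\beta/(1-\beta)$ is the coefficient of the auxiliary sequence in~\cite[Theorem~1]{GFJ}. Conditioning on the first step when $v\ne i$, and using Kac's formula when $v=i$, we get
\begin{equation}\label{eq:h}
h_i(v)=b_i(v)\tilde h_i(v).
\end{equation}
Define
\[
\sigma_i=\Theta_i-h_i,\qquad u_i=p_i\sigma_i=1-p_ih_i,\qquad \tilde u_i=1-p_i\tilde h_i .
\]

\begin{lemma}\label{lem:hit}
Under~\eqref{eq:mix}, the following statements hold for all $i$, $v$ and $k\ge0$.
\begin{enumerate}
\item[(a)] $\sigma_i(v)\ge2\tau$, and $\sum_{v'}\pi_{v'}\sigma_i(v')=\sum_j\pi_j\sigma_j(v)=4\tau$.
\item[(b)] $\E_ku_i^{k+1}=\tilde u_i^k+p_i$, $\ 0\le\tilde u_i\le u_i\le1$, and $u_i=b_i\tilde u_i+1-b_i$.
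\item[(c)] If $a'\le b_i(v)a$, then $u_i(v)a\le\tilde u_i(v)a'+a-a'$.
\item[(d)] $\Theta_i\,\E\bigl[1-\prod_{t=k+1}^{k+\tau}b_i^t\bigm| i_{k+1}=v\bigr]\le\tau+\sigma_i(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sigma_i(v)=4\tau+H(\pi,i)-H(v,i)$. By~\eqref{eq:mix},
\[
H(v,i)\le\tau+\tfrac12H(\pi,i)+\tfrac12\max_{v'}H(v',i).
\]
Maximizing over $v$ gives $H(v,i)\le H(\pi,i)+2\tau$, so $\sigma_i\ge2\tau$. The first sum in (a) is immediate, and the second follows from the random target lemma.

The first identity in (b) follows from the definition of $\tilde h_i$. With (a), it gives $\tilde u_i\ge(2\tau-1)p_i>0$. The other claims in (b) follow from~\eqref{eq:h}. For (c), write $u_ia-\tilde u_ia'=\tilde u_i(b_ia-a')+(1-b_i)a$ and use $\tilde u_i\le1$. Finally, iterating~\eqref{eq:h} $\tau$ times and using $h_i\le\Theta_i$ yields
\[
h_i(v)\le\tau+\Theta_i\,\E\Bigl[\textstyle\prod_{t=k+1}^{k+\tau}b_i^t\Bigm| i_{k+1}=v\Bigr],
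\]
which is (d).
\end{proof}

The next lemma is the core of the analysis. It concerns arbitrary sequences that are damped at the visits of the chain, and it does not involve the objective function.

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:mix}. Let the vectors $r_i^0$ be deterministic, let $g_i^k$ be functions of $i_0,\dots,i_{k-1}$, and for $k\ge1$ set
\[
e_i^k=r_i^{k-1}+g_i^k,\qquad r_i^k=b_i^ke_i^k,\qquad
q_k=\sum_i\pi_i(1-b_i^k)e_i^k,\qquad U_k=\sum_i\pi_iu_i^ke_i^k .
\]
Then, for every $N\ge1$,
\[
\sum_{k=1}^N\E\bigl[\|q_k\|\|U_k\|\bigr]\le67\tau\sum_i\pi_ip_iS_i,
\]
where
\[
S_i=\|r_i^0\|^2+\E\|r_i^N\|^2+\sum_{k=1}^N\E\Bigl[\|e_i^k\|^2-\|r_i^k\|^2+\sigma_i^k\|g_i^k\|^2\Bigr].
\]
\end{lemma}

\begin{proof}
We drop the component index whenever it is fixed. Note that $e^k$, like $g^k$, is determined by $i_0,\dots,i_{k-1}$.

\smallskip\noindent\emph{Step 1: the average size of $e^k$.}
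By Lemma~\ref{lem:hit}(c) with $a=\|e^k\|^2$ and $a'=\|r^k\|^2$, followed by (b),
\[
\E_{k-1}\bigl[\tilde u^k\|r^k\|^2+\|e^k\|^2-\|r^k\|^2\bigr]\ge(\tilde u^{k-1}+p)\|e^k\|^2 .
\]
Young's inequality gives $\|r^{k-1}\|^2\le(1+p/2)\|e^k\|^2+(1+2/p)\|g^k\|^2$. Since $p\le1/4$, $\tilde u^{k-1}\le1$ and $\tilde u^{k-1}/p\le\E_{k-1}\sigma^k$, it follows that
\[
\tilde u^{k-1}\|r^{k-1}\|^2\le(\tilde u^{k-1}+p/2)\|e^k\|^2+\tfrac94\,\E_{k-1}\bigl[\sigma^k\|g^k\|^2\bigr].
\]
We subtract, take expectations and sum over $k$. The terms $\E[\tilde u^k\|r^k\|^2]$ telescope, and we obtain
\begin{equation}\label{eq:s1}
p_i\sum_{k=1}^N\E\|e_i^k\|^2\le5S_i .
\end{equation}

\smallskip\noindent\emph{Step 2: repeated visits.}
A visit to $i$ matters little if $i$ was updated shortly before. To express this, define
\[
w_i^k=\frac1\tau\sum_{s=k-\tau+1}^{k}\ \prod_{t=s}^{k-1}b_i^t\ \in[1/\tau,1],
\]
where factors with $t\le0$ are replaced by $1$. Thus $w^1=1$. Let $a=b^kw^k$. The smallest of the $\tau$ products in $w^k$ is at most $w^k$, so $w^{k+1}\ge a+(1-a)/\tau$. Put
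\[
Z_k=\Bigl(\frac1{w^k}-1\Bigr)\|e^k\|^2,\qquad Y_k=\frac{b^k(1-a)}{w^k}\|e^k\|^2\ge0 .
\]
If $a<1$, the Cauchy--Schwarz inequality and the bound on $w^{k+1}$ give
\[
\|b^ke^k+g^{k+1}\|^2\le\Bigl(\frac a{1-a}+\frac1\tau\Bigr)\bigl(Y_k+\tau\|g^{k+1}\|^2\bigr),\qquad
\frac1{w^{k+1}}-1\le\Bigl(\frac a{1-a}+\frac1\tau\Bigr)^{-1}.
\]
Hence $Z_{k+1}\le Y_k+\tau\|g^{k+1}\|^2$. This also holds if $a=1$, since then $Z_{k+1}=0$. Now sum the identity
\[
(1-b^k)\|e^k\|^2/w^k=Z_k-Y_k+\|e^k\|^2-\|r^k\|^2
\]
over $k$. Using $Z_1=0$, $Y_N\ge0$ and $\sigma^k\ge\tau$, we get
\begin{equation}\label{eq:s2}
\sum_{k=1}^N\E\Bigl[\frac{(1-b_i^k)\|e_i^k\|^2}{w_i^k}\Bigr]\le S_i .
\end{equation}

\smallskip\noindent\emph{Step 3: mixing.}
Let $\rho_t=\sum_i\pi_i\Theta_i(1-b_i^t)w_i^t$. Fix a component $j$ and put $\varphi_t=\rho_tu_j^t\le\rho_t$. We claim that for all integers $k,l\ge0$,
\begin{equation}\label{eq:s3}
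\E_k\sum_{t=k+l\tau+1}^{k+(l+1)\tau}\varphi_t\le20\tau\bigl(\tau p_j+2^{-l}\bigr).
\end{equation}

Let $I$ be a set of $\tau$ consecutive positive times, and expand $\sum_{t\in I}(1-b_i^t)w_i^t$ by the definition of $w_i^t$. Fewer than $2\tau$ starting points $s$ occur. For each of them, the sum over $t$ telescopes and is at most $1-\prod_{t\in I}b_i^t$. Thus
\[
\sum_{t\in I}\rho_t\le2\sum_i\pi_i\Theta_i\Bigl(1-\prod_{t\in I}b_i^t\Bigr).
\]
By Lemma~\ref{lem:hit}(d) and (a), the right-hand side has expectation at most $10\tau$, whatever the first state in $I$ is. This proves~\eqref{eq:s3} for $l=0$.

Suppose next that the states $i_{t-\tau+1},\dots,i_t$ come from a stationary chain. Shifting all products to a common starting point and using Lemma~\ref{lem:hit}(d) and (a), we find
\[
\E\bigl[(1-b_i^t)w_i^t\bigr]=\frac1\tau\,\E\Bigl[1-\prod_{s=t-\tau+1}^{t}b_i^s\Bigr]\le5p_i .
\]
Since $1-b_i^t$ vanishes unless $i_t=i$, we then have $\E\varphi_t\le5\sum_i\pi_iu_j(i)=20\tau p_j$.

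For $l\ge1$, the sum in~\eqref{eq:s3} depends only on states after time $k+(l-1)\tau$. By repeated use of~\eqref{eq:mix}, the conditional law of the state at that time is $(1-2^{1-l})\pi+2^{1-l}\pi'$ for some distribution $\pi'$. The first part contributes at most $20\tau^2p_j$, and the second at most $2^{1-l}\cdot10\tau$. This proves~\eqref{eq:s3}.

\smallskip\noindent\emph{Step 4: decoupling.}
We keep $j$ fixed and show that
\begin{equation}\label{eq:s4}
\sum_{t=1}^N\E\bigl[\varphi_t\|e_j^t\|^2\bigr]\le1100\,\tau S_j .
\end{equation}
Choose the positive integer $M$ with $2^{-M}\le\tau p<2^{1-M}$. The bound in~\eqref{eq:s3} is at most $60\tau2^{-l}$ for $l\le M$, and at most $40\tau^2p$ for $l=M$. Set $e^t=r^0$ and $g^t=0$ for $t\le0$, and let
\[
\Gamma_t=\sum_{s=0}^{(M+1)\tau-1}\|g^{t-s}\| .
\]
Since $\|e^t\|\le\|e^{t-1}\|+\|g^t\|$, we have $\|e^t\|\le\|e^{t-s}\|+\Gamma_t$ for $0\le s<(M+1)\tau$. Therefore
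\begin{equation}\label{eq:lag}
\|e^t\|^2\le\frac2\tau\sum_{s=M\tau}^{(M+1)\tau-1}\|e^{t-s}\|^2+2\Gamma_t^2 .
\end{equation}

We multiply~\eqref{eq:lag} by $\varphi_t$, sum over $t=1,\dots,N$ and take expectations. When $t-s\ge1$, the vectors $e^{t-s}$ and $g^{t-s}$ are known at time $k=t-s-1$. We may therefore group the terms by $k$ and $l=\lfloor s/\tau\rfloor$ and apply~\eqref{eq:s3}. In the first sum of~\eqref{eq:lag}, the terms with $t-s\ge1$ contribute at most
\[
80\tau p\sum_{k=1}^N\E\|e^k\|^2\le400\tau S_j
\]
by~\eqref{eq:s1}. The terms with $t-s\le0$ have $t<(M+1)\tau$, and contribute at most
\[
2\|r^0\|^2\sum_{l=0}^M60\tau2^{-l}\le240\tau\|r^0\|^2 .
\]
With $c=\sum_{l\ge0}2^{-l/2}=2+\sqrt2$, the Cauchy--Schwarz inequality gives $\Gamma_t^2\le c\tau\sum_s2^{\lfloor s/\tau\rfloor/2}\|g^{t-s}\|^2$. So the last term of~\eqref{eq:lag} contributes at most
\[
120c^2\tau^2\sum_{k=1}^N\E\|g^k\|^2\le700\tau\sum_{k=1}^N\E\bigl[\sigma^k\|g^k\|^2\bigr].
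\]
The last two contributions together are at most $700\tau S_j$, which proves~\eqref{eq:s4}.

\smallskip\noindent\emph{Step 5: conclusion.}
Only the index $i=i_k$ contributes to $q_k$ and $\rho_k$. This gives the identity below, while the inequality follows from Cauchy--Schwarz and Lemma~\ref{lem:hit}(a):
\[
\frac{\|q_k\|^2}{\rho_k}=\sum_i\pi_ip_i\frac{(1-b_i^k)\|e_i^k\|^2}{w_i^k},\qquad
\|U_k\|^2\le4\tau\sum_j\pi_jp_ju_j^k\|e_j^k\|^2 .
\]
Let $S=\sum_i\pi_ip_iS_i$. By~\eqref{eq:s2} and~\eqref{eq:s4},
\[
\sum_{k=1}^N\E\bigl[\|q_k\|^2/\rho_k\bigr]\le S,\qquad
\sum_{k=1}^N\E\bigl[\rho_k\|U_k\|^2\bigr]\le4400\tau^2S .
\]
One more application of Cauchy--Schwarz proves the lemma, since $\sqrt{4400}<67$.
\end{proof}

\subsection{The energy estimate and the proof of Theorem~\ref{thm:FL}}

We apply Lemma~\ref{lem:key} to
\[
r_i^k=\nabla f_i(x_k)-y_i^k,\qquad e_i^k=\nabla f_i(x_k)-y_i^{k-1},\qquad g_i^k=\nabla f_i(x_k)-\nabla f_i(x_{k-1}).
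\]
This is legitimate because $x_k$ is determined by $i_0,\dots,i_{k-1}$. With this choice, $q_k=m_k-m_{k-1}$. Let $D_i^k=D_i(x_k,y_i^{k-1})$ be the gap before the $k$th update. By~\eqref{eq:gap},
\begin{equation}\label{eq:DG}
\frac{\|r_i^k\|^2}{2L}\le G_i^k,\qquad G_i^k\le b_i^kD_i^k,\qquad
D_i^k-G_i^k\ge\frac{\|e_i^k\|^2-\|r_i^k\|^2}{2L}.
\end{equation}
Moreover, $D_i^{k+1}-G_i^k=f_i(x_{k+1})-f_i(x_k)+\eta\langle y_i^k,m_k\rangle$, so convexity gives
\begin{equation}\label{eq:move}
-\eta\langle r_i^k,m_k\rangle\le D_i^{k+1}-G_i^k\le-\eta\langle e_i^{k+1},m_k\rangle .
\end{equation}

The correction to the energy is $\eta\langle m_k,V_k\rangle$, where $V_k=\sum_i\pi_i\tilde u_i^kr_i^k$. As in Step~5 above, $\|V_k\|^2\le4\tau\sum_i\pi_ip_i\|r_i^k\|^2\le8L\tau\sum_i\pi_ip_iG_i^k$. Under~\eqref{eq:step}, it follows that
\begin{equation}\label{eq:corr}
\eta|\langle m_k,V_k\rangle|\le\frac\eta4\|m_k\|^2+\eta\|V_k\|^2\le\frac12\En_k .
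\end{equation}

\begin{lemma}\label{lem:energy}
Let $J_k=\sum_i\pi_ip_i(D_i^k-G_i^k)$. Under the assumptions of Theorem~\ref{thm:FL}, for every $N\ge1$,
\[
\E\En_N+3\sum_{k=1}^N\E J_k\le7\En_0 .
\]
\end{lemma}

\begin{proof}
Let $K_k=\En_k+\eta\langle m_k,V_k\rangle$. Lemma~\ref{lem:hit}(b) gives $V_{k+1}=U_{k+1}-q_{k+1}$. Since $m_{k+1}=m_k+q_{k+1}$,
\[
K_{k+1}=\frac\eta2\|m_k\|^2+\eta\langle m_k,U_{k+1}\rangle+\sum_i\pi_ip_iD_i^{k+1}-J_{k+1}
+\eta\langle q_{k+1},U_{k+1}\rangle-\frac\eta2\|q_{k+1}\|^2 .
\]
Again by Lemma~\ref{lem:hit}(b),
\[
\E_kU_{k+1}=V_k+\sum_i\pi_ip_ie_i^{k+1}+\sum_i\pi_i\tilde u_i^kg_i^{k+1}.
\]
When we bound $D_i^{k+1}$ from above by~\eqref{eq:move}, the terms containing $e_i^{k+1}$ cancel. Cocoercivity of $\nabla f_i$~\cite[Theorem~2.1.5]{Nes} gives $\eta\langle m_k,g_i^{k+1}\rangle\le-\|g_i^{k+1}\|^2/L$. Also, $\tilde u_i^k=p_i(\E_k\sigma_i^{k+1}-1)\ge p_i\E_k\sigma_i^{k+1}/2$. Hence
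\[
\E_k\Bigl[K_{k+1}+J_{k+1}+\frac1{2L}\sum_i\pi_ip_i\sigma_i^{k+1}\|g_i^{k+1}\|^2\Bigr]
\le K_k+\eta\,\E_k\langle q_{k+1},U_{k+1}\rangle .
\]
Let $X=\sum_{k=1}^N\E\bigl[J_k+\frac1{2L}\sum_i\pi_ip_i\sigma_i^k\|g_i^k\|^2\bigr]$. By~\eqref{eq:DG}, $\sum_i\pi_ip_iS_i\le2L(X+\En_0+\E\En_N)$. Summing over $k$ and using~\eqref{eq:corr} and Lemma~\ref{lem:key}, we obtain
\[
\tfrac12\E\En_N+X\le\tfrac32\En_0+134\,\eta L\tau\,(X+\En_0+\E\En_N).
\]
All terms are finite, since there are finitely many paths of length $N$. As $134\,\eta L\tau\le1/4$, we conclude that $\E\En_N+3X\le7\En_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
Put $\bar G_k=\sum_i\pi_iG_i^k$ and $\bar J_k=\sum_i\pi_i(D_i^k-G_i^k)$. Since $\Theta p_i\ge1$, Lemma~\ref{lem:energy} implies
\begin{equation}\label{eq:bar}
\E\bar G_N+\sum_{k=1}^N\E\bar J_k\le7\Theta\En_0 .
\end{equation}
By the definition of the gaps,
\begin{equation}\label{eq:model}
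\Delta_k-\bar G_k=\langle m_k,x_k\rangle-\sum_i\pi_if_i^*(y_i^k)-f^\star ,
\end{equation}
and $\Delta_{k+1}-\bar G_{k+1}=\Delta_k-\bar G_k-\eta\|m_k\|^2+\bar J_{k+1}$. Summing the latter identity and using~\eqref{eq:bar} yields
\begin{equation}\label{eq:value}
\E\Delta_N+\eta\sum_{k=0}^{N-1}\E\|m_k\|^2\le\Delta_0+7\Theta\En_0 .
\end{equation}
Together with Lemma~\ref{lem:energy}, this gives $\E\Phi_N\le14\Phi_0$. The initial data were arbitrary, so the Markov property implies
\begin{equation}\label{eq:mono}
\E\Phi_T\le14\,\E\Phi_k,\qquad 0\le k\le T .
\end{equation}

Next we show that the energies are summable. Let $C_k=\sum_i\pi_i\tilde u_i^kG_i^k\in[0,\bar G_k]$. By Lemma~\ref{lem:hit}(c) and (b), and by the lower bound in~\eqref{eq:move},
\[
\E_k[C_{k+1}+\bar J_{k+1}]\ge\sum_i\pi_i(\tilde u_i^k+p_i)D_i^{k+1}
\ge C_k-\eta\langle m_k,V_k\rangle+\sum_i\pi_ip_iD_i^{k+1}.
\]
We sum this inequality and use $D_i^k\ge G_i^k$, \eqref{eq:corr} and~\eqref{eq:bar} to get
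\[
\sum_{k=1}^N\sum_i\pi_ip_i\E G_i^k\le7\Theta\En_0+\frac12\sum_{k=0}^{N-1}\E\En_k .
\]
The kinetic parts of the energies are bounded by~\eqref{eq:value}, and the potential part at $k=0$ is at most $\En_0$. Since $\Theta\ge4$, it follows that
\begin{equation}\label{eq:sumE}
\sum_{k\ge0}\E\En_k\le\Delta_0+21\Theta\En_0+2\En_0\le22\Phi_0 .
\end{equation}

Finally, \eqref{eq:model} and Fenchel's inequality give $\langle m_k,x_k-x^\star\rangle\ge\Delta_k-\bar G_k$. Since $\bar G_k+\frac\eta2\|m_k\|^2\le\Theta\En_k$,
\begin{equation}\label{eq:fejer}
\frac{\|x_{k+1}-x^\star\|^2}{2\eta}+\Delta_k\le\frac{\|x_k-x^\star\|^2}{2\eta}+\Theta\En_k .
\end{equation}
By~\eqref{eq:sumE} and~\eqref{eq:fejer},
\[
\sum_{k\ge0}\E\Phi_k\le\frac{\|x_0-x^\star\|^2}{2\eta}+44\,\Theta\Phi_0 .
\]
Averaging~\eqref{eq:mono} over $k=0,\dots,T$ now proves~\eqref{eq:rate}.

Almost surely, $\sum_k\Phi_k<\infty$. On this event $\Delta_k\to0$, and~\eqref{eq:fejer} shows that $\|x_k-x^\star\|$ converges for every minimizer $x^\star$. So $\{x_k\}$ has a cluster point, this point is a minimizer, and the whole sequence converges to it.
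\end{proof}

Two remarks help to interpret the theorem. First, $\Phi_0$ is explicit for the usual initializations. If $y_i^0=\nabla f_i(x_0)$, then $\Phi_0\le(1+\eta L\Theta)\Delta_0$. If $y_i^0=0$, then $m_0=0$ and $G_i^0=f_i(x_0)-\inf f_i$. Second, one can take $\tau=1$ both for $n=1$ and for independent sampling. Condition~\eqref{eq:step} then has the same order as the conditions in~\cite{GFJ} and~\cite{SLB}, with a smaller constant that we have not tried to optimize.

\section{Global analysis of the incremental Heavy-ball method for the class $\Smu$}\label{sec:Smu}

The same step-sizes give a linear rate when the sum is strongly convex. The components themselves need only be convex.

\begin{theorem}\label{thm:Smu}
In addition to the assumptions of Theorem~\ref{thm:FL}, assume that $f\in\Smu$. Then
\[
\E f(x_k)-f^\star\le28\cdot2^{-k/(28\Lambda)}\,\Phi_0,\qquad \Lambda=44\,\Theta+\frac1{\eta\mu}.
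\]
In particular, for $\beta=0$, $\eta=1/(600L\tau)$ and $0<\varepsilon\le\Phi_0/2$, the expected error is at most $\varepsilon$ after
\[
\mathcal{O}\bigl((\thit+\tau\kappa)\log(\Phi_0/\varepsilon)\bigr)
\]
steps.
\end{theorem}

\begin{proof}
Strong convexity gives $\|x_0-x^\star\|^2\le2\Phi_0/\mu$. For $N=\lfloor28\Lambda\rfloor$, the bound~\eqref{eq:rate} therefore gives $\E\Phi_N\le\Phi_0/2$, for all initial data. By the Markov property and~\eqref{eq:mono}, $\E\Phi_k\le14\cdot2^{-\lfloor k/N\rfloor}\Phi_0$, which implies the first claim. The second follows from $\Theta\le\thit+4\tau$ for $\beta=0$.
\end{proof}

It is useful to compare this with two alternatives when $\pi$ is uniform. Delay-based analyses give $\thit\kappa$ at best. Discarding samples until the remaining ones are nearly independent suggests the bound $\tau(n+\kappa)$. Our bound is never of larger order than the latter, since~\eqref{eq:mix} implies $\thit\le2n\tau$. The table lists the orders for two lazy random walks, using standard estimates of $\thit$ and $\tau$~\cite{LP} and omitting the logarithm of the accuracy.
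\begin{center}
\begin{tabular}{lccccc}
\hline
Graph & $\thit$ & $\tau$ & $\thit\kappa$ & $\tau(n+\kappa)$ & Theorem~\ref{thm:Smu}\\
\hline
Regular expander & $n$ & $\log n$ & $n\kappa$ & $(n+\kappa)\log n$ & $n+\kappa\log n$\\
Three-dimensional torus & $n$ & $n^{2/3}$ & $n\kappa$ & $n^{5/3}+n^{2/3}\kappa$ & $n+n^{2/3}\kappa$\\
\hline
\end{tabular}
\end{center}

The dependence on $\tau$ in~\eqref{eq:step} is necessary, for every value of the momentum. For integers $n\ge2$ and $\tau\ge1$, consider
\begin{equation}\label{eq:lazy}
P=\Bigl(1-\frac1\tau\Bigr)I+\frac1{n\tau}\mathbf{1}\mathbf{1}^\top .
\end{equation}
This chain draws a fresh uniform state with probability $1/\tau$, and otherwise stays where it is. It is reversible, satisfies~\eqref{eq:mix}, and has $\thit=n\tau$.

\begin{theorem}\label{thm:sharp}
Let $P$ be given by~\eqref{eq:lazy}, let $f_1(x)=Lx^2/2$ on $\mathbb{R}$, and let $f_i=0$ for $i\ge2$. Start~\eqref{eq:method} from $x_0=1$, $y^0=0$ and $i_0=1$. If $\beta\in[0,1)$ and $\eta\ge4/(L\tau)$, then $\sup_k\E f(x_k)=\infty$.
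\end{theorem}

\begin{proof}
Let $R$ be the return time to state $1$. With probability $(n-1)/(n\tau)$, the variable $R-1$ is geometric with mean $n\tau$, and otherwise it is zero. Hence $\E R=n$ and
\[
\nu:=\operatorname{Var}(R)/n^2=(1-1/n)(2\tau-1)\ge\tau/2 .
\]
Put $a=\eta L$ and $z=y_1/L$. From one visit to state $1$ to the next, the pair $(x,z)$ is mapped to
\[
x'=x-aRz/n,\qquad z'=\beta z+(1-\beta)x',
\]
where $R$ is independent of $(x,z)$. Let
\[
W(x,z)=\frac{1-\beta^2}{2a}x^2-(1-\beta)xz+z^2 .
\]
Then $W(x',z')=\frac{1-\beta^2}{2a}(x')^2+\beta(1-\beta)x'z+\beta^2z^2$, and averaging over $R$ gives
\[
\E W(x',z')=W(x,z)+cz^2,\qquad c=(1-\beta^2)\Bigl(\frac{a\nu}2-1\Bigr)+\frac{a(1-\beta)^2}2>0 .
\]
Since $x$ is a linear combination of $z$ and $\E z'$, there is a constant $C>0$ with $W(x,z)\le C(z^2+\E(z')^2)$. Let $W_j$ be the value of $W$ at the $j$th return time $T_j$. Then $W_0>0$ and $\E W_{j+2}\ge(1+c/C)\E W_j$, so $\E W_{2j}$ grows geometrically.

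Suppose that $\sup_k\E x_k^2<\infty$. Each return multiplies $\max\{|x|,|z|\}$ by at most $1+aR/n$, so $\E x_{T_j}^4\le A^j$ for some $A>1$. As $R$ has a finite exponential moment, there is a constant $B$ with $\Pr(T_j>Bj)\le A^{-j}$ for all $j$. By Cauchy--Schwarz,
\[
\E x_{T_j}^2\le\sum_{k\le Bj}\E x_k^2+1=\mathcal{O}(j).
\]
The value of $z$ at time $T_j$ is a deterministic convex combination of $0,x_{T_1},\dots,x_{T_j}$. Therefore $\E W_j=\mathcal{O}(j)$, a contradiction.
\end{proof}

\subsection{Acceleration and a lower complexity bound}

Theorem~\ref{thm:Smu} can be combined with the proximal acceleration scheme of Frostig et al.~\cite{FGKS} and Lin, Mairal and Harchaoui~\cite{LMH}. We include the short argument. In this subsection $\beta=0$, so that $\thit\le\Theta\le\thit+4\tau$.

\begin{theorem}\label{thm:acc}
Assume that $f_i\in\FL$ for all $i$, that $f\in\Smu$, and that~\eqref{eq:mix} holds. Given $L$, $\mu$, $\pi$, $\tau$, $\Theta$ and $\varepsilon\in(0,1)$, a method that evaluates one gradient of $f_{i_k}$ at step $k$ finds $\hat x$ with $\E\|\hat x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$ in an expected number of steps of order
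\[
\Bigl(\Theta+\sqrt{\Theta\tau\kappa}\Bigr)\log\frac{2\kappa}{\pi_{\min}}\,\log\frac{2\kappa}{\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\max\{\mu,L\tau/\Theta\}$ and $Q=1+\lambda/\mu$. Define
\[
\phi(z)=\min_x\Bigl\{f(x)+\frac\lambda2\|x-z\|^2\Bigr\}.
\]
This Moreau envelope belongs to $\mathcal{S}^{1,1}_{\lambda/Q,\lambda}$ and has the same minimizer and minimum as $f$. The inner minimum is attained at $z^+=z-\nabla\phi(z)/\lambda$.

To approximate $z^+$, first follow the chain until all gradients $\nabla f_i(z)$ have been collected. By Matthews' bound, this takes at most $\Theta(1+\ln n)$ steps in expectation. Then run~\eqref{eq:method} on the functions $f_i+\frac\lambda2\|\cdot-z\|^2$, starting from $z$ and these gradients, with $\eta=1/(600(L+\lambda)\tau)$. For this run, $\Lambda=\mathcal{O}(\Theta)$. Since $\|z-z^+\|\le\|z-x^\star\|$, we also have $\Phi_0\le(1+\Theta/\tau)(L+\lambda)\|z-x^\star\|^2/2$. Moreover, $\Theta/\tau\le4+2/\pi_{\min}$. By Theorem~\ref{thm:Smu} and strong convexity, $\mathcal{O}(\Theta\log(2\kappa/\pi_{\min}))$ steps in all produce a point $z^++\delta$ with
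\[
\E\|\delta\|^2\le\|z-x^\star\|^2/(36Q^2).
\]

Now apply Nesterov's iteration to $\phi$, starting from $v_0=z_0=x_0$:
\[
v_{j+1}=z_j^++\delta_j,\qquad z_{j+1}=v_{j+1}+\frac{\sqrt Q-1}{\sqrt Q+1}(v_{j+1}-v_j).
\]
When $\delta_j=0$, the standard potential
\[
\Psi_j=\phi(v_j)-f^\star+\frac\lambda{2Q}\bigl\|z_j+\sqrt Q(z_j-v_j)-x^\star\bigr\|^2
\]
satisfies $\Psi_{j+1}\le(1-Q^{-1/2})\Psi_j$~\cite{Nes,BG}. The function $\sqrt{\phi-f^\star}$ is $\sqrt{\lambda/2}$-Lipschitz, and the error moves the vector inside the norm by $\sqrt Q\,\delta_j$. So the error changes $\sqrt{\Psi_{j+1}}$ by at most $\sqrt\lambda\|\delta_j\|$. Since $z_j$ lies between $v_j$ and $z_j+\sqrt Q(z_j-v_j)$, we have $\lambda\|z_j-x^\star\|^2\le2Q\Psi_j$. Minkowski's inequality gives
\[
\sqrt{\E\Psi_{j+1}}\le\Bigl(1-\frac1{2\sqrt Q}+\frac{\sqrt2}{6\sqrt Q}\Bigr)\sqrt{\E\Psi_j}
\le\Bigl(1-\frac1{4\sqrt Q}\Bigr)\sqrt{\E\Psi_j}.
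\]
Finally, $\Psi_0\le\lambda\|x_0-x^\star\|^2$ and $\lambda\|v_j-x^\star\|^2\le2Q\Psi_j$. We may therefore take $\hat x=v_j$ with $j=\mathcal{O}(\sqrt Q\log(2\kappa/\varepsilon))$. The claim follows from $Q\le2+\kappa\tau/\Theta$.
\end{proof}

A \emph{gradient-span method} starts from $x_0=0$ and chooses each $x_k$ in the span of the vectors $\nabla f_{i_t}(x_t)$, $t<k$. The method above is of this type when started at the origin. The next result adapts the standard hard instances for finite sums~\cite{Nes,LZ,WS}. As in~\cite{Nes}, we state it in $\ell_2$, where the proofs of our bounds in expectation apply without change.

\begin{theorem}\label{thm:lower}
Let $n$ be even, let $\kappa\ge n$, and let $P$ be given by~\eqref{eq:lazy}. There are functions $f_i\in\Smu$ on $\ell_2$ such that every gradient-span method satisfies
\[
\E\|x_k-x^\star\|^2\ge\exp\Bigl(-4-\frac{8k}{\sqrt{\thit\tau\kappa}}\Bigr)\|x_0-x^\star\|^2,\qquad k\ge0 .
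\]
\end{theorem}

\begin{proof}
Split $x$ into $n/2$ blocks $(x_{j,l})_{l\ge1}$, and put $x_{j,0}=1$. Let
\[
f_{2j-1}(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{l\ge0\text{ even}}(x_{j,l}-x_{j,l+1})^2,
\]
and define $f_{2j}$ in the same way with $l$ odd. These functions belong to $\Smu$. The minimizer of their average is $x^\star_{j,l}=\zeta^l$, where $\zeta\in(0,1)$ solves $(1-\zeta)^2/\zeta=2n/(\kappa-1)$. In particular,
\[
\ln(1/\zeta)\le(1-\zeta)/\sqrt\zeta\le2\sqrt{n/\kappa}\le2 .
\]
The support of block $j$ can grow only while the chain is at $2j-1$ or $2j$, and by at most one coordinate during an uninterrupted stay at one state. Thus block $j$ of $x_k$ is supported on its first $N_j$ coordinates, where $\E N_j\le1+2k/(n\tau)$. By Jensen's inequality,
\[
\E\|x_k-x^\star\|^2\ge\zeta^{2+4k/(n\tau)}\|x^\star\|^2 .
\]
The claim follows from $\thit=n\tau$.
\end{proof}

For these chains $\Theta=(n+3)\tau$, so Theorems~\ref{thm:acc} and~\ref{thm:lower} agree up to logarithmic factors. There is no conflict with the lower bound of order $\thit\sqrt\kappa$ in~\cite{Even}, where $L$ is the smoothness constant of the sum rather than of each component.

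\section{Conclusions}\label{sec:conc}

The step-size of the Heavy-ball method need not shrink with the age of its gradients, and we have shown that this remains true when the gradients of smooth convex components are collected along an ergodic Markov chain. A step-size of order $1/(L\tau)$ always suffices, and on some chains no larger order does. For SAG on strongly convex sums, the hitting time consequently enters the complexity as an additive term.

Our lower bounds concern the worst chain with given parameters. We have not determined the largest stable step-size for each individual chain, and it would be interesting to know whether the relaxation time can replace $\tau$ in the reversible case. Constrained problems are also not covered by the present proof.

\begin{thebibliography}{99}\small
\bibitem{BG} N. Bansal and A. Gupta, Potential-function proofs for gradient methods, \emph{Theory of Computing} 15, 2019.
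\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.
\bibitem{BHG} D. Blatt, A. O. Hero and H. Gauchman, A convergent incremental gradient method with a constant step size, \emph{SIAM J. Optim.} 18, 2007.
\bibitem{SAGA} A. Defazio, F. Bach and S. Lacoste-Julien, SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives, \emph{NIPS}, 2014.
\bibitem{DAJJ} J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan, Ergodic mirror descent, \emph{SIAM J. Optim.} 22, 2012.
\bibitem{Even} M. Even, Stochastic gradient descent under Markovian sampling schemes, \emph{ICML}, 2023.
\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson, Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees, \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{FGKS} R. Frostig, R. Ge, S. Kakade and A. Sidford, Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization, \emph{ICML}, 2015.
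\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, Global convergence of the Heavy-ball method for convex optimization, arXiv:1412.7457, 2014.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, \emph{Math. Program.}, 2025.
\bibitem{GOP} M. G\"urb\"uzbalaban, A. Ozdaglar and P. A. Parrilo, On the convergence rate of incremental aggregated gradient algorithms, \emph{SIAM J. Optim.} 27, 2017.
\bibitem{Hen} H. Hendrikx, A principled framework for the design and analysis of token algorithms, \emph{AISTATS}, 2023.
\bibitem{JRJ} B. Johansson, M. Rabi and M. Johansson, A randomized incremental subgradient method for distributed optimization in networked systems, \emph{SIAM J. Optim.} 20, 2009.
\bibitem{LZ} G. Lan and Y. Zhou, An optimal randomized incremental gradient method, \emph{Math. Program.} 171, 2018.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.
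\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, \emph{NIPS}, 2015.
\bibitem{MZ} J. Ma and J. Zhang, A lower bound for the Heavy-Ball method on smooth convex functions, arXiv:2609.08656, 2026.
\bibitem{Walk} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin, Walkman: A communication-efficient random-walk algorithm for decentralized optimization, \emph{IEEE Trans. Signal Process.} 68, 2020.
\bibitem{MG} M. Morin and P. Giselsson, SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients, arXiv:1903.09009, 2019.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.
\bibitem{Pol} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach, Minimizing finite sums with the stochastic average gradient, \emph{Math. Program.} 162, 2017.
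\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NIPS}, 2016.
\bibitem{ZHM} F. Zhu, R. W. Heath Jr. and A. Mitra, A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms, arXiv:2602.05304, 2026.
\end{thebibliography}

\end{document}
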